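# The Complexity of Re-ordering the Facts of a Fixed Prolog Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first answer that Prolog returns depends on the order of its clauses. Greiner proved that it is NP-hard to find an order whose first answers match a sample of labeled queries. His reduction builds new rules for each instance, although only the facts need to move. This paper asks which rules cause the hardness. We fix one non-recursive rule whose antecedents use distinct predicates, and take the facts and the sample as input. We prove that, for every such rule, deciding whether a perfect ordering exists is either in P or NP-complete, and we give a graph-separation test, polynomial in the size of the rule, that tells which. The tractable rules have arbitrary length and arity, and can have arbitrarily many variables whose values the sample never reveals. Exchanging two antecedents can move a rule from one class to the other. Unless RP = NP, the same test determines whether the ordering is efficiently PAC-learnable. We then prove a second dichotomy, for finding the most accurate ordering.

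**Keywords:** Theory Revision, Logic Programming, Data Complexity, Dichotomy Theorems, PAC-Learning

## 1 Introduction

Many logic programs apply a small, stable set of rules to a large list of facts. If the user accepts the first answer, then the order of those facts encodes preferences, and one can try to repair wrong answers by re-ordering them. Greiner [8, Theorems 2 and 5] showed that this kind of revision is NP-hard, and hard to approximate, even for pure programs.

Those results do not tell the owner of a particular rule whether its facts can be re-ordered efficiently. Consider

```
q(X,Y) :- r(X,Z), s(Z,Y).          (1)
q(X,Y) :- s(Z,Y), r(X,Z).          (2)
q(X,Y) :- r(X,Z), s(Y), t(Z,Y).    (3)
```

where each query supplies `X`, and its label gives the desired first `Y`. Rules (1) and (2) are logically equivalent. Yet matching a sample is NP-complete for (1), while for (2) one can build an ordering greedily from the front. Rule (3) is also tractable, but there one works from the back.

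This paper classifies all rules of this kind. Section 2 defines the task and the structural notions that govern it. Section 3 connects it with learning. Section 4 presents the main results: a dichotomy for finding a perfect ordering (Theorem 1), and another for finding an optimal one (Theorem 2). The main text gives proof sketches, and the appendix gives full proofs.

### 1.1 Other Uses of the Classification

**Database queries:** A nested-loop join that stops at its first result behaves like our rule. Our theorems identify the join plans for which one can efficiently find a storage order that explains a log of such results.

**Sequential choice:** An agent may decide in stages, at each stage taking its most preferred option that can still be completed to a feasible plan. An observer sees only part of the plan. Theorem 1 tells when the observer can efficiently test whether any preferences explain the observations.

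### 1.2 Related Research

We use the framework of Greiner [8], specifically his pure, first-answer, clause-ordering task. We know of no earlier classification of this task by the shape of the rule. Several other lines of work are close.

(1) Amarilli et al. [1, 2] study fixed queries over partially ordered relations, including lexicographic products. They show that recognizing a possible output list can be NP-complete, whereas recognizing a possible prefix of constant length is tractable. Our task requires one ordering to serve an unbounded number of queries.

(2) The two basic greedy steps that we use are known. The forward step is Rivest's algorithm for decision lists [13]. The backward step is a mirror image of the feasibility test for AND/OR precedence constraints [11]. Both patterns occur in Bodirsky and Kára's classification of temporal constraint languages [4]. That classification concerns fixed relations on a linear order; here the data determine constraints of unbounded arity. Our work lies in showing when these steps can be nested, and that every other rule is hard.

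(3) Booth et al. [5] learn conditionally lexicographic preferences, and Demuynck [6] proves hardness for rationalizing choices by several criteria. In our setting the difficulty comes from hidden variables in the chosen alternative. Our notion of "recall" is analogous to the separation conditions used for limited-memory influence diagrams [9].

(4) Livshits, Kimelfeld and Roy [10] classify the task of finding a largest subset of a table that satisfies fixed functional dependencies. The algorithm in Theorem 2 reduces to their algorithm for chains of dependencies. Two of its hardness cases adapt their hard sets $\{A\to B, C\to D\}$ and $\{A\to B,B\to C\}$.

## 2 Framework

### 2.1 Rules, Facts and First Answers

A *rule* $\varphi$ has the form
$$q(X,Y)\ \text{:-}\ r_1(V_1),\dots,r_k(V_k).$$
The predicates $q,r_1,\dots,r_k$ are distinct. The arguments of each literal are distinct variables, and every head variable occurs in the body. We treat lists of variables as sets. Let $V$ be the set of all variables. Those in $X$ are *inputs*, those in $Y$ are *outputs*, and the rest form the set $H$ of *hidden* variables.

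A *theory* consists of $\varphi$ and an ordered list of distinct ground facts for each $r_i$. A *solution* is an assignment $\rho$ of constants to $V$ such that each $\rho(V_i)$ is a fact of $r_i$. A *query* gives values to $X$. Among the solutions that agree with the query, Prolog first finds the one whose sequence $\rho(V_1),\dots,\rho(V_k)$ is lexicographically least. It returns $\rho(Y)$, or `No` if there is no such solution.

A *sample* $S$ is a multiset of queries labeled with answers, where equal queries have equal labels. If a label is `No`, or agrees with no solution of its query, then every ordering gets it right or every ordering gets it wrong. For fixed $\varphi$ we can detect such queries in polynomial time, and we set them aside.

### 2.2 The Graph of a Rule

Let $G$ be the graph on $V$ that joins two variables when they occur in a common antecedent. For $F\subseteq V$, let $\partial F$ be the set of variables outside $F$ that have a neighbor in $F$. Paths may have length zero. We refer to antecedents by their indices, and call $j$ a *generator* if it binds a new variable. Table 1 gives our notation for a generator $j$.

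| Symbol | Meaning |
|---|---|
| $B_j$ | $X\cup V_1\cup\dots\cup V_{j-1}$, the variables bound before $j$ |
| $K_j$, $N_j$ | $V_j\cap B_j$ and $V_j\setminus B_j$, the known and new variables of $j$ |
| $g(Z)$ | the generator $j$ with $Z\in N_j$ |
| $C_j$ | the component of $G-B_j$ that contains $N_j$ |
| $D_j$ | $\partial C_j$ |
| $R_j$ | the variables reachable from an input by a path disjoint from $V_j$ |
| $U_j$ | $V\setminus R_j$ |
| $E_j$ | $(X\cap V_j)\cup\partial R_j$, the *key* of $j$ |
| $L_j$ | the variables joined to $D_j$ by a path inside $H\cap R_j$, the *leak set* of $j$ |

*Table 1: Notation*

Note that $K_j\subseteq D_j\subseteq B_j$ and $E_j\subseteq V_j\subseteq U_j$. The set $U_j\setminus E_j$ contains no input and has no neighbor in $R_j$.

The values on $D_j$ determine which facts of $r_j$ can be completed to a solution. We will see that, among first solutions, the fact used at $j$ determines all values on $U_j$. We therefore say that $j$ **recalls** a generator $h$ if $h\le j$ and $U_h\subseteq U_j$. This is a partial order. The leak set contains hidden variables that can affect the options at $j$ without being determined by the fact used there.

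A generator $j$ is **contested** if $N_j$ meets $E_j$. In that case, queries that agree on $K_j$ may still need different facts of $r_j$.

### 2.3 Normal Form

We use two operations to simplify a rule.

- **Split:** If $N_j$ meets $E_j$ but is not contained in it, insert a new antecedent with variables $K_j\cup E_j$ immediately before $j$.
- **Prune:** If $C_j$ contains no output, delete all antecedents that meet $C_j$, and append a new antecedent with variables $D_j$.

Pruning removes variables. Splitting increases the number of generators, which is at most $|V|$. So polynomially many steps produce a **normal** rule: every $C_j$ contains an output, and every contested $j$ has $N_j\subseteq\partial R_j$.

**Lemma 1** *Suppose $\varphi'$ is obtained from $\varphi$ by either operation. Facts for either rule can be translated in polynomial time into facts for the other, preserving which subsets of $S$ some ordering answers correctly. Orderings can be translated as well.*

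It therefore suffices to classify normal rules.

## 3 Sample Complexity

A theory with $n$ facts has at most $n!$ orderings, so polynomially many labeled queries suffice for learning, as observed in [8]. In particular, suppose some ordering is always correct, and draw
$$\left\lceil \tfrac1\epsilon\left(n\ln n+\ln\tfrac1\delta\right)\right\rceil$$
queries independently from any distribution. With probability at least $1-\delta$, every ordering consistent with them has error at most $\epsilon$ [3].

Call $\varphi$ *efficiently revisable* if, under this assumption, some algorithm that is given the facts and random labeled queries returns an ordering of error at most $\epsilon$, with probability at least $1-\delta$, in time polynomial in the size of the facts, $1/\epsilon$ and $1/\delta$.

A polynomial-time algorithm for finding consistent orderings makes $\varphi$ efficiently revisable. Conversely, one can run an efficient reviser on the uniform distribution over $S$, with $\epsilon<1/|S|$, and check its output. This puts the consistency problem in RP, by the argument of Pitt and Valiant [12].

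## 4 Computational Complexity

**Definition 1 ($\mathrm{DP}_{Opt}(\varphi)$ Decision Problem)**

INSTANCE: *Facts for the antecedents of $\varphi$, a sample $S$, and a rational $p\in[0,1]$.*

QUESTION: *Does some ordering of the facts answer at least $p|S|$ members of $S$ correctly?*

Adapting the notation of [8], we write $\mathrm{DP}_{Perf}(\varphi)$ for the case $p=1$, and $\mathrm{MAX}(\varphi)$ for the task of maximizing the number of correct answers. As $\varphi$ is fixed, both decision problems are in NP.

### 4.1 Perfect Orderings

A *chain* is a sequence of generators in which consecutive members have intersecting leak sets.

**Definition 2** *A normal rule is* **tame** *if it satisfies these four conditions.*

- **(T1)** *Each generator $j$ recalls $g(Z)$ for every hidden $Z\in K_j$.*
- **(T2)** *If $L_j\neq\emptyset$, then $N_j$ contains no hidden variable.*
- **(T3)** *If $Z\in L_j$, then $g(Z)$ is uncontested.*
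- **(T4)** *If a chain joins $j$ and $j'$, where $j<j'$, then $j'$ recalls $j$.*

All four can be checked by graph searches, in time polynomial in the size of the rule.

**Theorem 1** *Let $\varphi$ be normal. If $\varphi$ is tame, then $\mathrm{DP}_{Perf}(\varphi)$ is in P, and a perfect ordering can be found in polynomial time whenever one exists. Otherwise $\mathrm{DP}_{Perf}(\varphi)$ is NP-complete.*

**Proof (sketch):** We must choose hidden values for each labeled query so that the resulting precedence requirements on facts are acyclic. An exchange argument shows that, at the first generator $j$ with a cycle, all solutions on that cycle agree on $U_j\cap B_j$. So once a generator's facts are chosen, the problem splits into independent parts for all generators that recall it. This holds even when those parts consult the same facts.

For a tame rule, the hidden variables form a forest of blocks. We treat the contested generators that bind them by nested forward greedy steps. At the leaves, we treat the generators with non-empty leak sets by nested backward greedy steps.

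For each way of violating tameness, we encode Monotone 3SAT, passing values along connected subsets of $G$ so that the rest of the rule cannot interfere. □

Together with Section 3, this gives:

**Corollary 1** *Every tame rule is efficiently revisable. Unless RP = NP, no other normal rule is.*

### 4.2 Optimal Orderings

Far fewer rules remain tractable when no ordering need be perfect.

**Theorem 2** *Let $\varphi$ be normal. Then $\mathrm{MAX}(\varphi)$ is solvable in polynomial time if*

- **(O1)** *no generator is contested,*
- **(O2)** *condition (T1) holds, and*
- **(O3)** *the keys of the generators $j$ with $R_j\ne\emptyset$ are linearly ordered by inclusion.*

*Otherwise $\mathrm{DP}_{Opt}(\varphi)$ is NP-complete. If (O1) fails, then for every $\epsilon>0$ it is NP-hard to approximate $\mathrm{MAX}(\varphi)$ within $|S|^{1-\epsilon}$.*

**Proof (sketch):** A contested generator encodes Independent Set. Under (O1) and (O2), a subsample can be answered correctly exactly when it satisfies certain functional dependencies, whose left sides are the keys. Nested keys permit a simple recursion, and incomparable keys encode Monotone 3SAT. □

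## 5 Contributions

This paper determines when the facts of a single rule with distinct predicates can be efficiently re-ordered, either to fit a sample or to maximize accuracy. Table 2 illustrates the results. Greiner's hardness already appears with two binary antecedents, but exact revision is tractable for a large, efficiently recognizable class of rules.

| Body of the rule | Perfect | Optimal |
|---|---|---|
| `r(X,Y), s(Y,Y2)` | P | P |
| `r(X,Y), s(Y,Y2), t(Y2,Y3)` | P | NPC (O3) |
| `s(Z,Y), r(X,Z)` | P | NPC (O1) |
| `r(X,Z), s(Z,Y)` | NPC (T1) | NPC |
| `r(X,Z), s(Y), t(Z,Y)` | P | NPC (O1) |
| `r(X,Z), s(Y,W), t(Z,Y,W)` | NPC (T2) | NPC |
| `r(Z), s(Y), t(Z,Y), u(X,Y)` | P | NPC (O1) |
| `r(Z), s(Y), t(Z,Y), u(X,Z)` | NPC (T3) | NPC |
| `r(X,Z), s(Y), u(Y,Y2), t(Z,Y,Y2)` | P | NPC (O1) |
| `r(X,Z), s(Y), u(Y2), t(Z,Y,Y2)` | NPC (T4) | NPC |

*Table 2: Examples. `X` is the input; `Y`, `Y2`, `Y3` are outputs; `Z`, `W` are hidden. "NPC" means NP-complete, and parentheses name a condition that fails in the normal form.*

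The degree of our polynomial bounds depends on the rule. We have not classified rules with repeated predicates, programs with several rules, or the approximability of the hard cases that satisfy (O1).

## A Proofs

### A.1 Preliminaries

We often *glue* solutions. If solutions $\rho$ and $\sigma$ agree on $\partial F$, then taking $\sigma$ on $F$ and $\rho$ elsewhere gives a solution, since every antecedent that meets $F$ lies in $F\cup\partial F$.

Given values $\rho$ on $D_j$, consider their extensions to $C_j$ that satisfy all antecedents meeting $C_j$. The *menu* $M_j(\rho)$ is the set of $r_j$-facts that these extensions use. If $\rho$ is a solution, gluing shows that $M_j(\rho)$ consists of the $r_j$-facts used by solutions that agree with $\rho$ on $B_j$. Hence $\rho$ is the first solution of its query iff $\rho(V_j)$ comes first in $M_j(\rho)$ for every generator $j$.

A *selection* assigns to each $s\in S$ a solution $\rho_s$ that agrees with its query and label. It is *realized* by an ordering that makes every $\rho_s$ first. Write
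$$s\to_j s'\quad\text{if}\quad \rho_{s'}(V_j)\in M_j(\rho_s)\setminus\{\rho_s(V_j)\}.$$
Such an arc implies that $\rho_s$ and $\rho_{s'}$ agree on $K_j$.

**Lemma 2** *For any rule:*

*(a) A selection is realizable iff every $\to_j$ is acyclic.*

*(b) Two first solutions, under one ordering, that agree on $E_j$ also agree on $U_j$.*

*(c) If $\to_h$ is acyclic for all generators $h<j$, then the solutions on any cycle of $\to_j$ agree on $U_j\cap B_j$.*

**Proof:** (a) Each selected fact must precede the rest of its menu. A cycle in these requirements passes only through selected facts, and so corresponds to a cycle of $\to_j$. If there is none, sort topologically.

(b) Let $F=U_j\setminus E_j$. It contains no input, and $\partial F\subseteq E_j$. We can thus exchange the two solutions' values on $F$ without changing their queries. Consider the two subsequences of facts at the antecedents meeting $F$. Each is lexicographically no greater than the other, so they are equal.

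(c) Sort the facts of the generators before $j$ as in (a). Then each $\rho_s$ has the least possible first $j-1$ facts for its query. Let $F=U_j\setminus V_j$, and let $\pi(s)$ be the sequence of facts that $\rho_s$ uses at the antecedents before $j$ that meet $F$.

Suppose $s\to_j s'$. Some solution $\sigma$ agrees with $\rho_s$ on $B_j$ and with $\rho_{s'}$ on $V_j\supseteq\partial F$. Take $\sigma$ on $F$ and $\rho_{s'}$ elsewhere. This solves the query $s'$. Its first $j-1$ facts are those of $\rho_{s'}$, with $\pi(s')$ replaced by $\pi(s)$. Hence $\pi(s')\le\pi(s)$.

So $\pi$ is constant around a cycle, which gives agreement on $F\cap B_j$. The rest of $U_j\cap B_j$ is $K_j$. □

**Proof of Lemma 1:** *Split.* Call the inserted antecedent $j^-$, and note that $R_{j^-}=R_j$. In one direction, give $j^-$ the projections of the $r_j$-facts. In the other, discard the $r_j$-facts whose projection is not a fact of $j^-$. In both cases the two rules have the same solutions.

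An ordering for $\varphi'$ is simulated in $\varphi$ by sorting the $r_j$-facts first by their projections and then by their own order.

Conversely, take a selection that is realizable for $\varphi$. In $\varphi'$, the menus at $j$ can only shrink, and those at the other old generators are unchanged. So only $j^-$ could have a cycle. By Lemma 2(c), the solutions on that cycle agree on $U_j\cap B_j$. For an arc $s\to s'$ on it, let $\sigma$ be a solution that agrees with $\rho_s$ on $B_j$ and with $\rho_{s'}$ on $K_j\cup E_j$. Take $\sigma$ on $R_j$ and $\rho_{s'}$ on $U_j$. This solution agrees with $\rho_s$ on $B_j$, so $s\to_j s'$ holds in $\varphi$. The whole cycle thus exists in $\varphi$, a contradiction.

*Prune.* In one direction, give the new predicate the tuples on $D_j$ that extend to $C_j$. In the other, for each fact $t$ of the new predicate, assign $t$ to $D_j$, assign a constant naming $t$ to every variable of $C_j$, and add the resulting facts to the deleted antecedents. Since $C_j$ is connected with boundary $D_j$, exactly the given tuples extend to $C_j$.

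In both cases the solutions of $\varphi'$ are the restrictions of those of $\varphi$. Order the retained facts in the same way for both rules. The first solutions then agree on $B_j$. Given these values, the assignments to $C_j$ combine freely with the assignments to the other unbound variables. So the first solutions agree outside $C_j$, and in particular on the outputs. □ (Lemma 1)

From now on, the rule is normal.

**Lemma 3** *Let $h$ and $j$ be generators.*

*(a) If $h\le j$ and $C_j\cup D_j$ meets $C_h$, then $C_j\subseteq C_h$ and $D_j\subseteq C_h\cup D_h$.*

*(b) $V_h\subseteq U_j$ iff $U_h\subseteq U_j$.*

*(c) If $h$ is uncontested, then $C_h\cup D_h\subseteq U_h$.*

*(d) If $h$ is uncontested, $C_j\subseteq C_h$, and $j$ recalls $h$, then $U_j=U_h$ and $j$ is uncontested.*

**Proof:** (a) The set $C_j$ is connected, avoids $B_h$, and meets or is adjacent to the component $C_h$.

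(b) If $V_h$ avoids $R_j$, then paths inside $R_j$ avoid $V_h$, so $R_j\subseteq R_h$. The converse follows from $V_h\subseteq U_h$.

(c) A variable in $(C_h\cup D_h)\cap R_h$ has a path to $N_h$ whose other vertices lie in $C_h$. The first vertex of $V_h$ on this path lies in $N_h\cap\partial R_h$, making $h$ contested.

(d) We have $V_j\subseteq C_h\cup D_h\subseteq U_h$, so $U_j=U_h$. Then $\partial R_j=\partial R_h\subseteq K_h\subseteq B_j$. □

### A.2 The Structure of Tame Rules

Call two hidden variables *linked* if some set $D_j\cup N_j$ contains both. Adjacent hidden variables are linked, through the generator of the later one.

**Lemma 4** *Assume (T1) and (T2).*

*(a) If $Z\in U_j$ is hidden, then $U_{g(Z)}\subseteq U_j$.*

*(b) Let $Q\subseteq H$ be connected by links, and let $h$ be the first generator that binds a member of $Q$. For every $Z\in Q$, the generator $g(Z)$ recalls $h$, and $C_{g(Z)}\subseteq C_h$. If $h$ is uncontested, then so is $g(Z)$, and $U_{g(Z)}=U_h$.*

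**Proof:** (a) This is trivial if $Z\in N_j$, and is (T1) if $Z\in K_j$. Otherwise $Z$ has no neighbor in $R_j$, so $V_{g(Z)}\subseteq U_j$.

(b) First let $Z,Z'$ be linked, with $g(Z)<g(Z')=i$. Lemma 3(a) gives $Z\in C_i\cup D_i$, and hence $Z\in D_i$. By (T2), $L_i=\emptyset$, so $Z\in U_i$. Thus $i$ recalls $g(Z)$, by (a). Also $C_i\subseteq C_{g(Z)}$, by Lemma 3(a).

Now we use the usual shortcut argument for elimination orders [14]. Take a shortest path of links in $Q$ from $N_h$ to a given variable. No interior vertex $Z$ has $g(Z)$ at least as large as the generators of both its neighbors. For otherwise both neighbors would lie in $D_{g(Z)}\cup N_{g(Z)}$, and so be linked. As the path starts at the least generator, the generators along it never decrease. Apply the previous paragraph along the path. The last claim is Lemma 3(d). □

The *scope* of an antecedent $i$ is $D_i\cup N_i$ if $i$ is a contested generator, and $V_i$ otherwise. Let $\Gamma$ be the graph on $H$ that joins variables in a common scope. Every edge of $\Gamma$ is a link.

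We define a forest of **blocks**. Its roots are the components of $\Gamma$. The *leader* of a block $Q$ is the first generator $h$ that binds a member of $Q$.

- If $h$ is contested, the children of $Q$ are the components of $\Gamma[Q\setminus N_h]$.
- If $h$ is uncontested, then $Q$ is *free*, and has no children.

The hidden variables of a scope form a clique of $\Gamma$, so the blocks meeting that scope lie on one branch. The *pieces* of a free block $Q$ are the components of $G[Q]$. Its *leaks* are the contested generators whose scopes meet $Q$.

**Lemma 5** *Assume (T1)–(T3), and let $Q$ be a free block with leader $h$.*

*(a) Every scope meeting $Q$ lies in $U_h$. Every uncontested generator whose scope meets $Q$ recalls $h$.*

*(b) If $j$ is a leak of $Q$, then $Q\subseteq R_j$, and $L_j$ is the union of the pieces that meet $D_j$.*

*(c) If $j,j'$ are leaks of $Q$ and $j'$ recalls $j$, then every connected subset of $G$ that meets both $D_{j'}$ and $B_j$ also meets $D_j$.*

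*(d) Any two leaks of $Q$ are joined by a chain. If $Q$ has a leak, then the leak sets of its leaks cover $Q$.*

*Moreover, every generator with a non-empty leak set is a leak of some free block.*

**Proof:** We start with the last claim. If $L_j\ne\emptyset$, then $j$ is contested, by Lemma 3(c). So $L_j$ is connected in $\Gamma$. By (T3), the construction of blocks never removes a member of $L_j$. Hence $L_j$ lies in one free block, of which $j$ is a leak.

(a) Lemma 4(b) gives $Q\subseteq C_h$. A generator whose scope meets $Q$ is no earlier than $h$. By Lemma 3(a), every scope meeting $Q$ lies in $C_h\cup D_h$, and hence in $U_h$. The second statement follows from Lemma 4.

(b) We have $j\ge h$ and $C_j\subseteq C_h$. If $U_j$ met $Q$, then $j$ would recall $h$, by Lemma 4, and so be uncontested, by Lemma 3(d). Thus $Q\subseteq R_j$. It follows that $D_j$ meets $Q$, and that $L_j$ contains every piece meeting $D_j$. It contains nothing else, as it lies in one free block.

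(c) Take a path from a variable in $D_j\cap Q\subseteq R_{j'}$ to $N_j\subseteq U_{j'}$, with all other vertices in $C_j$. One of these other vertices is in $V_{j'}$. By Lemma 3(a), $D_{j'}\subseteq C_j\cup D_j$. A path from this set to $B_j$ must meet $D_j$.

(d) The block $Q$ is connected in $\Gamma$. Each of its edges lies inside a piece, or inside $D_j$ for a leak $j$. Now apply (b). □

**Lemma 6** *Assume the rule is tame. If a block $Q$ has a contested leader $h$, then every generator $j$ whose scope meets $Q$ recalls $h$.*

**Proof:** Let $Z\in Q$ be in the scope of $j$, so $j\ge h$. If $Z\in U_j$, apply Lemma 4. Otherwise $Z\in L_j$, and $j$ is a leak of a free block $Q'$ below $Q$.

Let $h'$ lead the parent of $Q'$. It is contested, and it recalls $h$ by Lemma 4(b). Let $j_1$ be the first leak of $Q'$, so $h'<j_1$. By (T4) and Lemma 5(d), all leaks of $Q'$ recall $j_1$. It thus suffices to show $U_{h'}\subseteq U_{j_1}$.

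The parent of $Q'$ is connected in $\Gamma$, so some hidden $Z'\in N_{h'}$ shares a scope with a member of $Q'$. If this is the scope of a leak, put $F=\{Z'\}$. Otherwise $Z'$ is adjacent in $G$ to a piece of $Q'$; let $F$ be that piece together with $Z'$.

In both cases $F$ is connected and meets $D_i$ for some leak $i$ of $Q'$. As $Z'\in B_{j_1}$, Lemma 5(c) shows that $F$ meets $D_{j_1}$. If $Z'$ were in $R_{j_1}$, it would therefore be in $L_{j_1}$, contrary to (T3). So $Z'\in U_{j_1}$, and Lemma 4(a) finishes the proof. □

### A.3 Proof of Theorem 1: The Algorithm

Assume the rule is tame. For a generator $j$, let $W_j$ be the union of $K_j$ and the sets $V_h$, over all $h<j$ such that

- $j$ recalls $h$, and
- $h$ is a leader or a leak of a block that meets the scope of $j$.

Thus $K_j\subseteq W_j\subseteq U_j\cap B_j$. If $j$ leads a free block, let $A_j$ be the union of the scopes that meet this block. For any other uncontested $j$, let $A_j=N_j$. By Lemma 5(a), $N_j\subseteq A_j\subseteq U_j$.

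Regard each $s\in S$ as a *row* $\rho_s$ whose hidden values are missing. We seek values that satisfy these conditions.

1. For each antecedent $i$, every $\rho_s(V_i)$ is a fact.
2. For each uncontested generator $j$, rows that agree on $W_j$ agree on $A_j$.
3. For each contested generator $j$, every $\rho_s(V_j)$ belongs to $M_j(\rho_s)$, and no cycle of $\to_j$ consists of rows that agree on $W_j$.

A realizable selection satisfies them, by Lemma 2(a,b), since $E_j\subseteq K_j$ for uncontested $j$. Conversely, suppose they hold, and let $j$ be the first generator with a cycle. By Lemma 2(c), the rows on this cycle agree on $W_j$. If $j$ is contested, this violates condition 3. If not, condition 2 gives these rows the same $r_j$-fact, so there are no arcs between them.

So it suffices to satisfy conditions 1–3 and sort topologically. Note that the conditions remain true when rows are deleted.

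The *conditions of a block* $Q$ are those of the antecedents whose scopes meet $Q$. Outside $Q$, they mention only inputs, outputs, and variables bound by the leaders of proper ancestors of $Q$. Distinct roots, and distinct children of one block, share no conditions.

We give a procedure Solve($Q$). It receives rows in which those outside variables have values, and either satisfies the conditions of $Q$ or reports that this is impossible. The full algorithm calls Solve on each root, and directly checks the remaining conditions, which mention no hidden variable.

**Contested leader $h$: work from the front.** The values on $W_h$ and $D_h$ are known, and hence so are the menus at $h$. By Lemma 6, every other generator $j$ whose scope meets $Q$ has
$$W_j\supseteq W_h\cup V_h. \tag{4}$$
We may therefore treat each class of rows with equal $W_h$-values separately.

For a fact $f$ of $r_h$, let $S_f$ be the set of remaining rows of the class that have $f$ in their menus. Call $f$ *admissible* if

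- $S_f\ne\emptyset$,
- $f$ agrees with the known values of every row in $S_f$, and
- after $f$ is assigned to these rows, the conditions of $Q$ can be satisfied on $S_f$.

We test the last requirement by calling Solve on each child and checking the other conditions directly. While rows remain, find an admissible $f$, keep the values found for $S_f$, and remove $S_f$. Fail if there is no admissible fact.

Suppose this succeeds. A fact, once used, lies in no remaining menu. So each round uses a different fact, and arcs of $\to_h$ within the class lead only to later rounds. By (4), no other condition relates rows from different rounds. The result is therefore correct.

Conversely, suppose the conditions can be satisfied, and restrict a satisfying assignment to the remaining rows. Some row has no incoming $\to_h$-arc; let $f$ be its fact. Every remaining row with $f$ in its menu must use $f$. So $f$ is admissible, and the procedure does not fail.

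**Uncontested leader $h$: work from the back.** Fail if two rows agree on $W_h$ but differ on $A_h\setminus Q$. Otherwise, rows that agree on $W_h$ must receive the same values on $Q$. They will then agree on $W_h\cup A_h$, which contains every variable mentioned in the conditions of $Q$. So keep just one row for each value of $W_h$.

Condition 2 is now vacuous, because Lemmas 5(a) and 6 give $W_j\supseteq W_h$ for every uncontested generator $j$ whose scope meets $Q$. Give each row the list of all assignments to $Q$ that satisfy condition 1 and the membership part of condition 3, for the antecedents whose scopes meet $Q$. These lists have polynomial length.

Let $j_1<\dots<j_m$ be the leaks of $Q$. By Lemma 5(b), the values on $V_{j_t}$ and $W_{j_t}$ are known. By (T4) and Lemmas 5(d) and 6,
$$W_{j_{t'}}\supseteq W_{j_t}\cup V_{j_t}\qquad(t<t'). \tag{5}$$

A procedure Back($t$) receives rows with lists. It chooses one entry from each list so as to satisfy condition 3 at $j_t,\dots,j_m$, or reports that this is impossible. Back($m+1$) only needs each list to be non-empty.

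For $t\le m$, use (5) to treat each class with equal $W_{j_t}$-values separately. Divide the class into groups according to the fact used at $j_t$. To test a group, temporarily delete from its lists every entry whose menu at $j_t$ contains the fact of another remaining group, and call Back($t+1$) on this group. While groups remain, find one that passes, keep its choices, and remove it. Fail if none passes.

If this succeeds, all arcs of $\to_{j_t}$ within the class lead to groups removed earlier. By (5), the later leaks impose no conditions between groups. Conversely, take any valid choices for the remaining groups. Whether an arc enters a row depends only on that row's group, so the arcs between groups are acyclic. A group with no outgoing arc passes the test. Thus Back is correct, and Solve($Q$) finishes by calling Back(1).

Each call does polynomial work and makes polynomially many calls. The recursion depth depends only on $\varphi$. So the algorithm runs in polynomial time.

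### A.4 Proof of Theorem 1: Hardness

We reduce from Monotone 3SAT [7], in which each clause is all positive or all negative. After propagating unit clauses, each clause has at least two distinct variables. View a clause $b$ as a set of variables with a sign $\mathrm{sg}(b)\in\{0,1\}$. An assignment $\alpha$ satisfies $b$ iff $\alpha(u)=\mathrm{sg}(b)$ for some $u\in b$; call such a $u$ a *witness*.

Order each clause cyclically, and write $u^+$ for the successor of $u$ in the clause at hand. The requirements "$u$ precedes $u^+$" cannot all hold, but they can once any one of them is dropped.

**Wires.** A *wire* has a finite set of values and a non-empty *support* in $V$. We use two kinds.

- A *pinned* wire has some $R_j$ as its support. Each component of this support contains an input.
- A *loose* wire has a connected support that contains no input.

The constant assigned to a variable is the tuple of values of the wires whose supports contain it. An antecedent *sees* the wires whose supports it meets. We may attach to it any constraints on those wires. Its facts correspond to the valuations of those wires that satisfy its constraints. We use a bounded number of wires, each with polynomially many values, so there are polynomially many facts.

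In a solution, adjacent variables in a support carry the same value of that wire. So a query specifies the pinned wires, and its solutions correspond exactly to the valuations of the loose wires that satisfy all constraints. A label specifies the loose wires whose supports contain an output. By normality, this includes every wire supported on some $C_j$.

A loose wire is chosen at the first antecedent that sees it. Ordering that antecedent's facts amounts to giving a separate ranking of the wires chosen there, for each valuation of the other wires it sees. Prolog takes the best choice that extends to a solution. In particular, an antecedent that sees all pinned wires can choose independently for each query. The order at an antecedent that chooses no wire has no effect.

All constraints below can be attached using two observations.

- If $Z\in D_j$, some antecedent contains $Z$ and a variable of $C_j$.
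- If $j$ is contested and $Z\in N_j$, some antecedent contains $Z$ and a variable of $R_j$.

We now consider the first of (T1)–(T4) that fails.

**Case 1: (T1) fails.** There is a hidden $Z\in K_j$ such that $V_h$ meets $R_j$, where $h=g(Z)$. Use a pinned wire $b$ on $R_j$, and loose wires $z$ on $\{Z\}$ and $c\in\{0,1\}$ on $C_j$. There is one query for each clause $b$, labeled $c=\mathrm{sg}(b)$. At $h$, impose $z\in b$.

The generator $h$ sees $b$, so it can choose any variable of each clause. The generator $j$ sees only $z$ and $c$, so its ordering defines a truth assignment $z\mapsto c$. A perfect ordering thus exists iff the formula is satisfiable.

**Case 2: (T2) fails.** There are hidden variables $Z\in D_j\cap R_j$ and $Z'\in N_j$, and $j$ is contested by Lemma 3(c). Use a pinned wire $b$ on $R_j$, and loose wires $z$ on $\{Z\}$, $w$ on $\{Z'\}$, and $c$ on $C_j$. We can constrain $(b,w,c)$ and $(b,z,c)$. The value $z$ is chosen independently for each query. Then $j$ chooses $(w,c)$ using a single ranking.

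Name the pairs $t=(0,\bot)$, $p_u=(u,\top)$ and $n_u=(0,u)$. Use these queries:

| Query $b$ | Allowed $(w,c)$ | Constraint on $(z,c)$ | Label |
|---|---|---|---|
| positive clause | $t$, and $p_u$ for $u\in b$ | $z=0$ | $c=\top$ |
| variable $u$ | $n_u$, $p_u$ | $z=0$ | $c=u$ |
| negative clause | $t$, and $n_u$ for $u\in b$ | $z\in b$, $c\in\{\bot,z\}$ | $c=\bot$ |

They require, respectively, that some $p_u$ with $u\in b$ precede $t$, that $n_u$ precede $p_u$, and that $t$ precede some $n_u$ with $u\in b$.

Given such a ranking, make $u$ true iff $p_u$ precedes $t$. This satisfies the formula. Conversely, given a satisfying assignment, put $n_u,p_u$, in that order, before $t$ when $u$ is true and after $t$ otherwise.

**Case 3: (T3) fails.** Some path $P\subseteq H\cap R_j$ joins $D_j$ to a variable with a contested generator. By Lemma 4(b), the first generator $h$ that binds a member of $P$ is contested. Also $h<j$.

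Use pinned wires $a$ on $R_h$ and $b$ on $R_j$, and loose wires $z$ on $P$ and $c$ on $C_j$. We can constrain $(a,b,z)$ and $(b,z,c)$. The ranking of $z$ at $h$ may depend on $b$, and on nothing else. The ranking of $c$ at $j$ depends at most on $a$.

For each clause $b$ and each $u\in b$, use the query $(a,b)=(u,b)$, labeled $c=(u,\mathrm{sg}(b))$. Allow
$$z\in\{(u,\mathrm{on}),\ (u,\mathrm{off}),\ (u^+,\mathrm{off})\}.$$
If $z=(v,\mathrm{off})$, require $c=(v,\mathrm{sg}(b))$. If $z=(v,\mathrm{on})$, allow $c\in\{(v,0),(v,1)\}$.

Under a perfect ordering, the query $(u,b)$ cannot choose $(u^+,\mathrm{off})$. The queries of one clause share their ranking of $z$, so they cannot all choose their own $(u,\mathrm{off})$. Hence one of them is on. All queries for $u$ that are on share their ranking of $c$, so their clauses have the same sign. Giving $u$ this value satisfies the formula.

Conversely, given a satisfying $\alpha$, choose a witness $u_0$ in each clause. For that clause, rank $(u_0,\mathrm{on})$ first, then the off values, then all the rest. Arrange that $(u,\mathrm{off})$ precedes $(u^+,\mathrm{off})$ for each $u\ne u_0$. At $j$, always rank the values $(v,\alpha(v))$ first. This ordering is perfect.

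**Case 4: (T4) fails.** Take a shortest chain whose ends $j<j'$ are incomparable under recall. By Lemma 5, its members are leaks of one free block $Q$, and consecutive leak sets share a piece.

*Case 4a: the chain has two members.* Some piece $P$ meets $D_j$ and $D_{j'}$. Use pinned wires $a$ on $R_{j'}$ and $b$ on $R_j$, and loose wires $z$ on $P$, $c$ on $C_j$, and $c'$ on $C_{j'}$.

Since $P\subseteq R_j\cap R_{j'}$, the value $z\in\{\mathrm{on},\mathrm{off}\}$ is chosen independently for each query, before $j$. We can constrain $(a,b,z,c)$ and $(a,b,z,c')$. As $j'$ does not recall $j$, the generator $j$ sees exactly $a$ and $c$. The generator $j'$ sees $c'$, and possibly $b$ and $c$.

For each clause $b$ and each $u\in b$, use the query $(a,b)=(u,b)$, labeled $c=\mathrm{sg}(b)$ and $c'=(u,b)$. Impose:

| | Allowed $c$ | Allowed $c'$ |
|---|---|---|
| on | $0$, $1$ | $(u,b)$ |
| off | $\mathrm{sg}(b)$ | $(u,b)$, $(u^+,b)$ |

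Under a perfect ordering, the queries of one clause have equal $b$ and $c$. So they share their ranking of $c'$, and cannot all be off. All queries for $u$ that are on receive the same $c$. These values satisfy the formula.

Conversely, given a satisfying $\alpha$, turn on one witness in each clause. At $j$, prefer $\alpha(u)$ when $a=u$. The remaining requirements on $c'$ are acyclic, so one ranking satisfies them all.

*Case 4b: the chain is longer.* By minimality, every pair of members other than the two ends is comparable. Let $i$ be the latest interior member.

Suppose $i>j'$. Then its neighbors in the chain, $i_1<i_2$, both precede it, so $i$ recalls $i_2$. A piece shared by $L_i$ and $L_{i_1}$ meets $D_i$ and $D_{i_1}\subseteq B_{i_2}$. By Lemma 5(c), it meets $D_{i_2}$. We could then omit $i$ from the chain, a contradiction.

So $i<j'$, and $j'$ recalls $i$. By transitivity, $i$ does not recall $j$, so $j$ recalls $i$. A piece $P$ shared by $j$ and its neighbor in the chain meets $D_j$ and $B_i$. By Lemma 5(c), it meets $D_i$. Likewise, some piece $P'$ meets both $D_{j'}$ and $D_i$.

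Modify Case 4a so that a wire $z$ on $P$ controls $c$, while a wire $z'$ on $P'$ controls $c'$. Both are chosen independently for each query, before $i$. Add a loose wire $d\in\{0,1\}$ on $C_i$. Since $V_i\subseteq U_j\cap U_{j'}$ and $i<j<j'$, the generator $i$ sees only $d$.

For the existing queries, add the label $d=0$, and the two constraints
$$d=1\Rightarrow z=\mathrm{off},\qquad d=1\Rightarrow z'=\mathrm{on}.$$
Add one query with fresh values of $a$ and $b$. For it, fix $z,z',c,c'$, allow both values of $d$, and give the label $d=1$ together with the fixed $c,c'$.

This last query forces $i$ to prefer $1$. Under a perfect ordering, every other query with $z'$ on must therefore have $z$ on, and all these queries have $d=0$. The argument of Case 4a now gives a satisfying assignment. Conversely, the ordering of Case 4a works with $z=z'$ and with $1$ ranked first at $i$. □ (Theorem 1)

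### A.5 Proof of Theorem 2

**Hardness when (O1) or (O2) fails.** Let $j$ be contested. Given a graph, use a pinned wire $b$ on $R_j$ and a loose wire $c$ on $C_j$, both ranging over its vertices. Require that $c$ equal $b$ or be adjacent to $b$. For each vertex $b$, use one query labeled $c=b$.

The generator $j$ uses a single ranking of the vertices. The correctly answered queries form an independent set, and any independent set is answered correctly if it is ranked first. For every $\epsilon>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within $n^{1-\epsilon}$ [15]. This proves both claims about (O1).

If (O2) fails, Theorem 1 applies. We assume (O1) and (O2) from now on.

**Keys contain no hidden variables.** Let $Z\in E_j$ be a non-input, so $Z\in\partial R_j$. By (O1), $Z\in K_j$. Thus $h=g(Z)<j$, and $C_j\subseteq C_h$ by Lemma 3(a). If $j$ recalled $h$, Lemma 3(d) would give $R_j=R_h$, making $h$ contested. Therefore
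$$V_{g(Z)}\text{ meets }R_j. \tag{6}$$
By (T1), $Z$ is not hidden.

**The algorithm.** We claim that a subsample can be answered correctly iff it satisfies the functional dependency
$$E_j\ \to\ U_j\setminus H$$
for every generator $j$. Necessity is Lemma 2(b).

For sufficiency, fix any ordering, and select for each member the least solution that agrees with both its query and its label. Two selected solutions that agree on $K_j\supseteq E_j$ agree on $U_j\setminus H$. This set contains $\partial(U_j\cap H)$, because $E_j$ has no hidden variable. Exchanging their values on $U_j\cap H$, as in Lemma 2(b), shows that they agree there too. So $\to_j$ has no arcs, and the selection is realizable.

If $R_j=\emptyset$, then $E_j=X$, and the dependency holds automatically. Under (O3), list the other dependencies by increasing key, and recurse as in [10]. Split the sample by the first key; different classes never conflict. Within each class, try every occurring value of the first right side, recurse on the rows with that value using the remaining dependencies, and keep the best result. This takes polynomial time.

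**Hardness when (O3) fails.** Let $E_j$ and $E_{j'}$ be incomparable, with $R_j,R_{j'}\ne\emptyset$. Given a monotone formula with $m$ clauses, use the queries $(a,b)=(u,b)$ for $u\in b$, labeled $c=\mathrm{sg}(b)$ and $c'=u$. Here $c$ ranges over $\{0,1\}$, $c'$ ranges over the formula's variables, and there are no constraints. We place the wires in one of two ways.

- Suppose $U_j$ and $U_{j'}$ are incomparable. Put $a$ on $R_{j'}$, $b$ on $R_j$, $c$ on $C_j$, and $c'$ on $C_{j'}$. By Lemma 3(b,c), $V_{j'}$ misses $C_j$, and $V_j$ misses $C_{j'}$. So $j$ sees exactly $a,c$, and $j'$ sees exactly $b,c'$. Thus $c$ is an arbitrary function of $a$, and $c'$ is an arbitrary function of $b$.

- Otherwise, say $U_{j'}\subseteq U_j$. Choose $Z\in E_{j'}\setminus E_j$. It lies in $U_j\setminus E_j$, so it is not an input, and $V_{g(Z)}\subseteq U_j$. Being in a key, it is an output. Put $a$ on $R_j$, $b$ on $R_{j'}$, $c'$ on $\{Z\}$, and $c$ on $C_{j'}$. By (6), $g(Z)$ sees exactly $b,c'$, while $j'$ sees exactly $c',c$. Thus $c'$ is an arbitrary function of $b$, and $c$ is an arbitrary function of $c'$.

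In both cases, $c'$ picks one variable for each clause, and $c$ defines a truth assignment. At most one query per clause is correct, and $m$ queries can be correct iff the formula is satisfiable. □ (Theorem 2)
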